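# Tightness Threshold of Scalar Weighted Bayesian Cramér-Rao Bounds at a Power-Law Zero of the Fisher Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bound on the Bayesian mean-squared error is most useful when some estimator approaches it. The weighted Bayesian Cramér-Rao bound (WBCRB) has this property in standard problems, where it tends to the expected Cramér-Rao bound (ECRB). The ECRB can be infinite, however, when the Fisher information vanishes, as it does at the endfire of an array. We determine how far asymptotic tightness extends into such problems. The parameter is a scalar on a compact interval, and the Fisher information $NJ(\theta)$ has a single zero. Near this zero, $J$ and the prior density behave as $|\theta|^p$ and $|\theta|^q$. We find the leading term of the optimal WBCRB in closed form and show that tightness is decided by $\gamma=(q+3)/(p+2)$. For $\gamma\ge1$, the bound is asymptotically attained in Gaussian and Poisson models, although the ECRB is infinite at $\gamma=1$. For $\gamma<1$, no weighting is asymptotically tight in any regular model. If the zero is then at an endpoint, the ratio of the optimal WBCRB to the minimum error of the Poisson model tends to $\Gamma(1+\gamma)$. Hence no bound computed from the prior and the Fisher information can asymptotically gain more than 13% there. At an interior zero, the possible gain is a factor below 1.7 if $q=0$, but it is unbounded over $(p,q)$.

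## I. Introduction

Lower bounds on the mean-squared error (MSE) are used to judge estimators and to design measurement systems. Cramér-Rao-type bounds are attractive because they require only the prior and the Fisher information. The classical Bayesian Cramér-Rao bound (BCRB) generally fails to approach the minimum MSE (MMSE), even for large samples.

Weighting repairs this defect. Weighted bounds go back to Borovkov and Sakhanenko [1], Bobrovsky, Mayer-Wolf and Zakai [2], and Gill and Levit [3]. Tsang [4] characterized the best weight by a differential equation, and Young [5] developed a form for priors that do not vanish at the boundary. A parallel approach minimizes the biased Cramér-Rao bound over the bias, which gives the optimal-bias bound (OBB) [6]–[8]. Aharon and Tabrikian [9] optimized the scalar WBCRB numerically and proposed a closed-form version, the asymptotically tight BCRB (AT-BCRB). They derive its tightness from its convergence to the ECRB.

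That argument needs a finite ECRB. In the direction-of-arrival (DOA) example of [9], the prior stops at $\pm85^\circ$. If a uniform prior reaches endfire, the Fisher information vanishes there and the ECRB diverges. We ask whether a better weight restores tightness in this situation, and if not, how much a different bound could gain.

Several works treat vanishing information. Tsang obtained minimax lower bounds, including the rate $N^{-2/(p+2)}$ at a zero of order $p$ [4], [10]. Wen, Lu, Jiang and Chui [11] study the order of the MMSE through a capped Cramér-Rao bound and the lower tail of the Fisher information; see also [12]. Yang and Wu [13] obtain exact minimax constants near nonidentification from a limit experiment. The decay rates below are the ones that capping predicts. Our subject is the leading constant, which decides tightness. To our knowledge, neither that constant nor the resulting threshold has been determined before.

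For a scalar parameter and a single power-law zero, we contribute the following:

- The leading term of the optimal WBCRB and of the OBB, in closed form.
- For $\gamma<1$, a lower bound on the MMSE of every regular model that asymptotically exceeds both by a fixed factor. The threshold $\gamma=1$ is exact.
- Models in which the gap is computed exactly. They limit the gain of any bound that uses only the prior and the Fisher information.
- A proof that the AT-BCRB is undefined or has the wrong decay exponent at an interior zero of order $p>1$, when the prior is smooth and positive there.

We write $a\sim b$ when $a/b\to1$. Limits are taken as $N\to\infty$ unless another variable is indicated. The letter $C$ denotes constants independent of $N$ and $\theta$, and $\Gamma$ is the gamma function. "Absolutely continuous" is abbreviated AC.

Section II reviews the bounds and states the assumptions. Section III presents the results, Section IV applies them to two examples, and Section V concludes. The longer proofs are in the appendices.

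## II. Background and Motivation

### A. Weighted BCRB

Let $\theta$ have prior density $f$ on a compact interval $\Omega$. We call a model $f_{\mathbf x|\theta}$ *regular* if $\theta\mapsto\sqrt{f_{\mathbf x|\theta}(\mathbf x|\theta)}$ is AC for almost every $\mathbf x$. Its Fisher information is $J_D=4\int(\partial_\theta\sqrt{f_{\mathbf x|\theta}})^2$, where the integral is over a $\sigma$-finite dominating measure.

Fix a continuous function $J$ that is positive almost everywhere. Let $\mathcal M_N$ be the class of regular models with $J_D\le NJ$ almost everywhere. It includes $N$ conditionally independent, identically distributed (i.i.d.) samples with information $J$ each. The MMSE of a model in this class is denoted by $MMSE_N$.

In terms of $u=fw$, the bound of [9, Theorem 1] with weight $w$ and information $NJ$ reads

$$
WBCRB=\frac{\left(\int_\Omega u\,d\theta\right)^2}{\int_\Omega (u'^2+NJu^2)/f\,d\theta}. \tag{1}
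$$

Let $B_N$ be the supremum of (1) over AC functions $u$ that vanish at the endpoints and have a finite, nonzero denominator. This covers the weights of [9] and the augmentation functions of [5]. The OBB is

$$
OBB_N=\inf_{\mu\ \mathrm{AC}}\int_\Omega\Big[(\mu-\theta)^2+\frac{\mu'^2}{NJ}\Big]f\,d\theta. \tag{2}
$$

Define

$$
S(\theta)=\int_0^\theta\sqrt{J(t)}\,dt,\qquad r(\theta)=\tfrac12\sqrt N\,S(\theta),
$$

where the origin is chosen in $\Omega$. The next lemma collects known facts. For Hellinger inequalities of the type (3), see [14].

**Lemma 1 (Two-point inequality).** *In a model of $\mathcal M_N$, let a bounded statistic $T$ have conditional mean $\mu(\theta)$ and standard deviation $\sigma(\theta)$. If $D=|r(\theta_2)-r(\theta_1)|\le1$, then*

$$
|\mu(\theta_2)-\mu(\theta_1)|\le\omega(D)\,[\sigma(\theta_1)+\sigma(\theta_2)],\qquad \omega(D)=\frac{D}{1-D^2/2}. \tag{3}
$$

*Moreover, $\mu$ is Lipschitz, $|\mu'|\le\sigma\sqrt{NJ}$ almost everywhere, and*

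$$
B_N\le OBB_N\le MMSE_N. \tag{4}
$$

*Proof.* Let $\xi_i=\sqrt{f_{\mathbf x|\theta_i}}$, $\mu_i=\mu(\theta_i)$ and $D_0=\|\xi_2-\xi_1\|_2$. Minkowski's inequality gives $D_0\le D$. Expanding the product shows that

$$
\int[(T-\mu_1)\xi_1+(T-\mu_2)\xi_2](\xi_2-\xi_1)=(\mu_2-\mu_1)(1-D_0^2/2).
$$

The Cauchy-Schwarz inequality and the monotonicity of $\omega$ give (3). Since $T$ is bounded and the model is Hellinger continuous, $\sigma$ is continuous. Letting $\theta_2\to\theta_1$ gives the claims about $\mu$. Taking $T$ to be the posterior mean yields $OBB_N\le MMSE_N$.

Finally, for any AC function $\mu$, integration by parts gives

$$
\int u=\int u'(\mu-\theta)+\int u\mu'. \tag{5}
$$

Applying Cauchy-Schwarz to (5) gives $B_N\le OBB_N$. ∎

### B. Zeros of the Fisher Information

From now on we assume the following conditions.

- **C1)** $J>0$ on $\Omega\setminus\{0\}$. The density $f$ is continuous on $\Omega\setminus\{0\}$, and positive there except possibly at endpoints of $\Omega$.
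- **C2)** As $\theta\to0$, $J(\theta)\sim c_J|\theta|^p$ and $f(\theta)\sim c_f|\theta|^q$, where $c_J,c_f,p>0$ and $q>-1$.

The zero is either the left endpoint of $\Omega$ or an interior point. We set $d=1$ in the first case and $d=2$ in the second. Define

$$
\alpha=\frac{q+1}{p+2},\quad \beta=\frac1{p+2},\quad \gamma=\alpha+2\beta,\quad s_N=\beta c_f(\beta^2c_JN)^{-\gamma}. \tag{6}
$$

The ECRB equals $N^{-1}\int f/J$, and it is finite exactly when $\gamma>1$.

Two regular i.i.d. models have per-sample information $J$ at every $\theta\ne0$.

- In the *Gaussian model*, $x_n=S(\theta)+v_n$, with standard normal $v_n$.
- In the *Poisson model*, $x_n$ is $\operatorname{sgn}(\theta)$ times a Poisson count with mean $S^2(\theta)/4$. For $d=1$ this is a single photon counter. For $d=2$ there is one counter for each sign of $\theta$.

## III. The Tightness Threshold

We first evaluate the optimal bound and then decide when it is attainable. After that, we measure the room for improvement and examine the AT-BCRB.

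### A. Optimization of the WBCRB

**Theorem 2 (Leading term of the optimal bound).** *Under C1 and C2, $B_N\sim OBB_N\sim A_N$, where*

$$
A_N=\begin{cases}
N^{-1}\int_\Omega f/J\,d\theta, & \gamma>1,\\[2pt]
d\,\beta\,(c_f/c_J)\,N^{-1}\log N, & \gamma=1,\\[2pt]
B_*\,s_N, & \gamma<1,
\end{cases} \tag{7}
$$

*and*

$$
B_*=\frac{\Gamma^2(1+\beta)\,\Gamma^2(\alpha+\beta)}{\pi\sin\pi\gamma}\times
\begin{cases}\sin^2\pi\beta, & d=1,\\ 2\sin^2\pi(\alpha+\beta), & d=2.\end{cases} \tag{8}
$$

*Proof.* See Appendix B, which also gives an explicit asymptotically optimal weight for $\gamma\le1$. ∎

The first line of (7) is the familiar convergence to the ECRB [1], [8], [9], and is included for completeness.

### B. Attainability

The following theorem is our main lower bound. The models in it need not be i.i.d., and they may change arbitrarily with $N$.

**Theorem 3 (No weight is tight below the threshold).** *Assume C1, C2 and $\gamma<1$. There is a constant $\delta>0$, depending only on $p$, $q$ and $d$, such that every sequence of models in $\mathcal M_N$ satisfies*

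$$
\liminf_{N\to\infty}\frac{MMSE_N}{B_N}\ge1+\delta. \tag{9}
$$

*If $d=2$, the left side is also at least $1/(10B_*)$. For $q=p-3$, this number is asymptotic to $p/90$ as $p\to\infty$.*

*Proof.* See Appendix C. ∎

The proof rests on a conflict between local and two-point constraints. An estimator that attains $B_N$ must have a particular conditional mean and standard deviation near the zero. These two functions satisfy the infinitesimal form of (3), which is all that the WBCRB uses. They violate (3) itself.

The next result shows that the threshold cannot be moved.

**Proposition 4 (Attainability at and above the threshold).** *Assume C1 and C2. Suppose that a sequence of models in $\mathcal M_N$ admits estimators $\hat r$ of $r=r(\theta)$ such that*

- **C3)** $\sup_{N,\theta}\mathrm E[(\hat r-r)^4\,|\,\theta]<\infty$;
- **C4)** *for each $\eta>0$ there is a $K$ with $\mathrm E[(\hat r-r)^2\,|\,\theta]\le\frac14+\eta$ whenever $|r|\ge K$.*

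*Let $\hat\theta\in\Omega$ minimize $|r(\hat\theta)-\hat r|$. Then $MSE(\hat\theta)\sim B_N$ if $\gamma\ge1$, and $MSE(\hat\theta)=O(B_N)$ if $\gamma<1$. The conditions hold in the Gaussian and Poisson models, with $\hat\theta$ the maximum likelihood estimator.*

*Proof.* See Appendix D. ∎

Thus, under C1 and C2, the optimal WBCRB is asymptotically tight for some regular model with information $NJ$ if and only if $p\le q+1$. Tightness survives a logarithmic divergence of the ECRB, but no power divergence.

### C. How Far the Bound Can Be Improved

**Theorem 5 (Exact gaps).** *Assume C1, C2 and $\gamma<1$. Then*

$$
\lim_{N\to\infty}\frac{B_N}{MMSE_N}=\Gamma(1+\gamma) \tag{10}
$$

*in each of the following cases:*

1. *the Poisson model with $d=1$;*
2. *the Gaussian model with $d=2$ and $q=p/2$, as for the Jeffreys prior.*

*In the Poisson model with $d=2$, the limit exists and lies between $\Gamma(1+\gamma)$ and $\Gamma^2(1+\beta)/\Gamma(1-\alpha)$.*

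*Proof.* See Appendix E. ∎

Equation (10) has an interpretation, which the proof does not use. Replacing $N$ by $N/t$ multiplies the leading term of the MMSE by $t^\gamma$, and $\int_0^\infty e^{-t}t^\gamma dt=\Gamma(1+\gamma)$. In these models, the optimal WBCRB therefore behaves like the MMSE averaged over an exponentially distributed noise level. The averaging is harmless when the MMSE is linear in the noise level. It causes a loss when the dependence is strictly concave.

**Corollary 6 (Limits of Fisher-information bounds).** *Assume C1 and C2. Let $L_N$ depend only on $f$ and $NJ$, and lower-bound the MMSE of every regular model with information $NJ$. Then*

$$
\limsup_{N\to\infty}\frac{L_N}{B_N}\le
\begin{cases}
1, & \gamma\ge1,\\
1/\Gamma(1+\gamma)<1.13, & \gamma<1,\ d=1,\\
\Gamma(2/3)/\Gamma^2(4/3)<1.7, & \gamma<1,\ d=2,\ q=0.
\end{cases}
$$

*For every $\gamma<1$, some such $L_N$ has $\liminf L_N/B_N>1$. For $d=2$, this gain is unbounded over $(p,q)$.*

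*Proof.* Since $L_N$ cannot exceed the MMSE of the Poisson model, the upper limits follow from Proposition 4 and Theorem 5. Here we use $\min_{[1,2]}\Gamma>0.8856$. For $q=0$ we also use $\alpha=\beta<1/3$, and the fact that $\Gamma^2(1+\beta)/\Gamma(1-\beta)$ decreases on $[0,1/3]$.

For the last two claims, let $L_N$ be the infimum of the MMSE over $\mathcal M_N$. Apply Theorem 3 to models whose MMSE is within $o(B_N)$ of this infimum. ∎

### D. AT-BCRB

The AT-BCRB of [9] is the bound (1) with the weight $w=[NJ+(f'/f)^2]^{-1}$.

**Proposition 7 (Loss of the decay exponent).** *Assume C1 and C2 with $d=2$, $q=0$ and $p>1$, and let $f$ be continuously differentiable inside $\Omega$. If $f'(0)=0$, the AT-BCRB weight is undefined at $0$. Otherwise, whenever this weight is admissible in (1), the AT-BCRB is $O(N^{-3/p})$, whereas $B_N$ is of order $N^{-3/(p+2)}$.*

*Proof.* The first claim is immediate. Suppose that $a=(f'(0)/f(0))^2>0$. Near $0$ we have $w\le C/(1+N|\theta|^p)$, and elsewhere $w\le C/N$. Hence $\int u=O(N^{-1/p})$.

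Let $t_N=N^{-1/p}$. Then $u(0)=c_f/a$, while $u(t_N)\to c_f/(a+c_J)$. For large $N$, the denominator of (1) is therefore at least

$$
\int_0^{t_N}\frac{u'^2}{f}\ge\frac{(u(t_N)-u(0))^2}{\int_0^{t_N}f}\ge\frac{N^{1/p}}{C}.
$$

This gives the stated order. The order of $B_N$ is given by Theorem 2. ∎

At a quadratic zero of this kind, the AT-BCRB is $O(N^{-3/2})$. This is smaller than the order $1/N$ of the unweighted BCRB, when the latter applies.

## IV. Examples

The numbers in this section are evaluations of the formulas above.

### A. DOA Estimation up to Endfire

Consider the array model of [9]. It has $N_a\ge2$ sensors at half-wavelength spacing and $N$ snapshots, with Gaussian signal and noise of known powers. Measure $\theta\in[0,\pi/2]$ from endfire. The information per snapshot is

$$
J(\theta)=\kappa\sin^2\theta,\qquad \kappa=\frac{\pi^2\,SNR^2\,N_a^2(N_a^2-1)}{6(1+N_a\,SNR)}.
$$

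For a uniform prior, $p=2$, $q=0$ and $\gamma=3/4$. Theorem 2 gives

$$
B_N\sim\frac{2\sqrt2}{\pi}\,\Gamma^2(5/4)\,(\kappa N)^{-3/4}\approx0.740\,(\kappa N)^{-3/4}.
$$

By Theorem 3, no estimator attains this bound asymptotically.

For a source that is uniform on a hemisphere around the array axis, $f(\theta)=\sin\theta$. Now $\gamma=1$. The ECRB is still infinite, but

$$
MMSE_N\sim B_N\sim\frac{\log N}{4\kappa N}.
$$

To verify C3 and C4, put $\nu=\cos\theta$, so that $r=\frac12\sqrt{\kappa N}(1-\nu)$. The covariance $\mathbf R(\nu)$ is smooth and injective on $[0,1]$. The average score $\ell(\nu,\hat{\mathbf R})$ is affine in the sample covariance $\hat{\mathbf R}$ and has variance $\kappa/N$.

By the implicit function theorem and compactness, the equation $\ell=0$ defines a smooth function $\psi$ near the curve $\mathbf R([0,1])$, with $\psi(\mathbf R(\nu))=\nu$. Multiply $\psi$ by a smooth, compactly supported cutoff that equals one near the curve. Taylor's theorem then gives, uniformly in $\nu$,

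$$
\psi(\hat{\mathbf R})-\nu=\ell(\nu,\hat{\mathbf R})/\kappa+O(\|\hat{\mathbf R}-\mathbf R(\nu)\|^2).
$$

Since $\mathrm E\|\hat{\mathbf R}-\mathbf R(\nu)\|^8=O(N^{-4})$, both conditions follow.

### B. Photon Counting at a Fourth-Order Null

Let $\theta$ be uniform on $[0,1]$, and let each observation be a Poisson count with mean $\theta^4$. Then $J=16\theta^2$, and Theorems 2 and 5 give

$$
N^{3/4}B_N\to\frac{\Gamma^2(5/4)}{4\sqrt2}\approx0.145,\qquad \frac{B_N}{MMSE_N}\to\Gamma(7/4)\approx0.919.
$$

## V. Conclusion

For a scalar parameter with one power-law zero of the Fisher information, weighted bounds can be asymptotically tight exactly when the ECRB diverges at most logarithmically. Beyond this point, the optimal weight misses the MMSE of every regular model by at least a constant factor. At an endpoint zero, other bounds based on the prior and the Fisher information can asymptotically recover at most 0.53 dB. At an interior zero, there is no cap that holds for all $(p,q)$.

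We have not determined the best possible gain. The constant $\delta$ in Theorem 3 is not optimized and may be small, and the upper limits in Corollary 6 are not claimed to be sharp for $\gamma<1$. Vector parameters are not covered.

## Appendix A: The Limit Problem

### 1) Rescaling

Let $\Lambda=\operatorname{sgn}(\theta)S^2/4$. We use the coordinate $\lambda=N\Lambda(\theta)=r|r|$, in which the information $NJ$ becomes $1/|\lambda|$. Put $\epsilon_N=(\beta^2c_JN)^{-\beta}$, and define $h_N$ and $\rho_N$ by

$$
\theta=\epsilon_Nh_N(\lambda),\qquad f(\theta)\,d\theta=s_N\epsilon_N^{-2}\rho_N(\lambda)\,d\lambda.
$$

Let $h(\lambda)=\operatorname{sgn}(\lambda)|\lambda|^\beta$ and $\rho(\lambda)=|\lambda|^{\alpha-1}$. By C2, $|\Lambda|\sim\beta^2c_J|\theta|^{p+2}$ and $\Lambda'\sim\beta c_J|\theta|^{p+1}$ as $\theta\to0$. Therefore

$$
h_N'(\lambda)=h'(\lambda)\,a_1(\lambda/N),\qquad \rho_N(\lambda)=\rho(\lambda)\,a_2(\lambda/N). \tag{11}
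$$

Here $a_1>0$ and $a_2\ge0$ are fixed continuous functions on the compact set $\Lambda(\Omega)$, with $a_1(0)=a_2(0)=1$.

Let $I=[0,\infty)$ if $d=1$, and $I=\mathbb R$ if $d=2$. Extend $\rho_N$ to $I$ by zero, and extend $h_N$ continuously by constants. Then $h_N\to h$ and $\rho_N/\rho\to1$ uniformly on bounded sets. Also $0\le h_N'\le Ch'$ and $\rho_N\le C\rho$.

After division by $s_N$, the bound (1) and the functional in (2) become, respectively,

$$
\frac{\left(\int uh_N'\right)^2}{\int(u'^2+u^2/|\lambda|)/\rho_N},\qquad \int\big[(\mu-h_N)^2+|\lambda|\mu'^2\big]\rho_N, \tag{12}
$$

where $\mu$ is now measured in units of $\epsilon_N$. We will use the cutoffs $\chi_K(\lambda)=\min\{1,\max\{0,2-|\lambda|/K\}\}$.

### 2) Solution on the half-line

For the rest of this appendix, let $\gamma<1$. We solve the Euler-Lagrange equation

$$
\lambda m''+\alpha m'=m-h,\qquad\lambda>0. \tag{13}
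$$

The solution is suggested by the resolvent of the squared Bessel process [15, Ch. XI], but we verify it directly. Define

$$
G(z)=\frac{\beta}{\Gamma(1-\beta)}\int_0^1e^{-zy}y^{-\beta}(1-y)^{\alpha+\beta-1}dy,\qquad g(z)=\frac{\Gamma(\alpha+\beta)}{\Gamma(\alpha)}+\int_0^zG.
$$

Integrating $\partial_y[e^{-zy}y^{1-\beta}(1-y)^{\alpha+\beta}]$ over $(0,1)$ gives

$$
zG''+(\alpha+1+z)G'+(1-\beta)G=0.
$$

Since $\alpha G(0)=\beta g(0)$, one integration yields $zg''+(\alpha+z)g'=\beta g$. Hence $g_t(\lambda)=t^\beta g(\lambda/t)$ satisfies

$$
\partial_tg_t=\lambda g_t''+\alpha g_t'.
$$

By Watson's lemma, $G(z)\sim\beta z^{\beta-1}$ and $G'(z)=O(z^{\beta-2})$ as $z\to\infty$. Thus $g_t\to h$ as $t\to0$. Uniformly in $t$, we also have $0<g_t'\le C\lambda^{\beta-1}$ and $0<-g_t''\le C\lambda^{\beta-2}$. Set

$$
m_0(\lambda)=\int_0^\infty e^{-t}g_t(\lambda)\,dt.
$$

These bounds justify differentiation under the integral. Integration by parts in $t$ then shows that $m_0$ solves (13). The same bounds, together with (13), show that $m_0'$ and $m_0-h$ are $O(\lambda^{\beta-1})$.

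At the origin, monotone convergence gives

$$
m_0(0)=\frac{\Gamma(1+\beta)\Gamma(\alpha+\beta)}{\Gamma(\alpha)},\qquad m_0'(0+)=\Gamma(\beta)G(0),\qquad m_0''(0+)=-\infty. \tag{14}
$$

The last limit holds because $G'(0)<0$ and $\int_0^\infty e^{-t}t^{\beta-2}dt=\infty$. If $d=1$, we take $m=m_0$.

### 3) Solution on the line

Define

$$
k(\lambda)=\frac1{\Gamma(1-\alpha)}\int_0^\infty e^{-t-\lambda/t}t^{-\alpha}dt.
$$

Then $k(0)=1$, and $k$ and $k'$ decay faster than any power. Integrating $\partial_t[e^{-t-\lambda/t}t^{-\alpha}]$ shows that $\lambda k''+\alpha k'=k$. The substitution $t=\lambda/y$ gives

$$
-\lambda^\alpha k'(\lambda)=\frac1{\Gamma(1-\alpha)}\int_0^\infty e^{-y-\lambda/y}y^{\alpha-1}dy. \tag{15}
$$

If $d=2$, we take $m$ to be the odd extension of $m_0-m_0(0)k$. It solves (13) and has $m(0)=0$.

### 4) The constant

In both cases, put

$$
u_*=|\lambda|^\alpha m',\qquad \sigma_*=|\lambda|^{1/2}m',\qquad z_*=(m-h,\ \sigma_*).
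$$

The function $u_*$ is nonnegative and locally AC, and (13) says that $u_*'=(m-h)\rho$. We have $u_*(0)=0$ if $d=1$, and $u_*(0)>0$ if $d=2$. At infinity, $u_*=O(|\lambda|^{\alpha+\beta-1})$.

Let $\mathcal H=L^2(I,\rho\,d\lambda;\mathbb R^2)$. The function $|z_*|^2\rho$ is $O(|\lambda|^{\alpha-1}+|\lambda|^{-\alpha})$ at zero and $O(|\lambda|^{\gamma-2})$ at infinity. Hence $z_*\in\mathcal H$. The product $(m-h)u_*$ vanishes at zero and at infinity, so integration by parts gives

$$
\|z_*\|^2=\int_I[(m-h)u_*'+m'u_*]=\int_Iu_*h'. \tag{16}
$$

For $d=1$, Tonelli's theorem evaluates the last integral as

$$
B_0=\beta\,\Gamma(\gamma)\int_0^\infty z^{\alpha+\beta-1}G(z)\,dz=\Gamma(\gamma)\Gamma(1-\gamma)\frac{\beta^2\Gamma^2(\alpha+\beta)}{\Gamma^2(1-\beta)}. \tag{17}
$$

For $d=2$, (14) and (15) show that it equals

$$
2B_0+2P\,\frac{\Gamma^2(1+\beta)}{\Gamma(1-\alpha)},\qquad P=\frac{\Gamma^2(\alpha+\beta)}{\Gamma(\alpha)}. \tag{18}
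$$

Now use $\Gamma(x)\Gamma(1-x)=\pi/\sin\pi x$ and $\sin^2\pi\beta+\sin\pi\alpha\,\sin\pi\gamma=\sin^2\pi(\alpha+\beta)$. These identities turn (17) and (18) into (8). Thus the quantity in (16) equals $B_*$.

Finally, let $u_K=u_*\chi_K$ and $\zeta_K=(u_K',\ |\lambda|^{-1/2}u_K)/\rho$. Since $\int(u_*\chi_K')^2/\rho=O(K^{\gamma-2})$, we have

$$
\zeta_K\to z_*\quad\text{in }\mathcal H\text{ as }K\to\infty. \tag{19}
$$

## Appendix B: Proof of Theorem 2

Fix $\tau>0$ so small that $I\cap[-2\tau,2\tau]$ lies in $\Lambda(\Omega)$ and $a_2\ge1/2$ on it.

**Case $\gamma<1$.** Use $u=u_*\chi_{\tau N}$ in (12). This corresponds to the weight

$$
w(\theta)=u_*(N\Lambda(\theta))\,\chi_\tau(\Lambda(\theta))/f(\theta).
$$

By dominated convergence, $\int uh_N'\to B_*$. The denominator is $\int|\zeta_{\tau N}|^2\rho/a_2(\lambda/N)$, which tends to $B_*$ by (19). Hence $\liminf B_N/s_N\ge B_*$.

For the upper bound, use $\mu=\chi_Km+(1-\chi_K)h_N$ in (12). For fixed $K$, (11) and dominated convergence show that the functional tends to

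$$
\int_I\Big[\chi_K^2(m-h)^2+|\lambda|\big(\chi_Km'+(1-\chi_K)h'+\chi_K'(m-h)\big)^2\Big]\rho.
$$

The integrand equals $|z_*|^2\rho$ for $|\lambda|\le K$. Elsewhere it is $O(|\lambda|^{\gamma-2})$, uniformly in $K\ge1$. Letting $K\to\infty$ gives $\limsup OBB_N/s_N\le B_*$. With (4), this proves the claim.

**Case $\gamma=1$.** Use $u=|\lambda|^{-\beta}(1-\chi_1)\chi_{\tau N}$. By (11),

$$
\int uh_N'\sim d\beta\log N,\qquad \int\frac{u^2}{|\lambda|\rho_N}\sim d\log N,\qquad \int\frac{u'^2}{\rho_N}=O(1).
$$

Hence $B_N\ge(1-o(1))\,d\beta^2s_N\log N=(1-o(1))A_N$.

**Case $\gamma>1$.** In (1), fix a smooth $u$ supported away from zero and from the endpoints. Then $N\cdot WBCRB\to(\int u)^2/\int(Ju^2/f)$. Such functions are dense in $L^2((J/f)\,d\theta)$, so the supremum of this limit is $\int f/J$. Again $B_N\ge(1-o(1))A_N$.

For $\gamma\ge1$, Appendix D shows, without using this theorem, that the Gaussian model has $MMSE_N\le(1+o(1))A_N$. Inequality (4) completes the proof. ∎

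## Appendix C: Proof of Theorem 3

**Step 1: The pair $(m,\sigma_*)$ violates (3).** For $\lambda_1<\lambda_2$, put $r_i=\operatorname{sgn}(\lambda_i)|\lambda_i|^{1/2}$ and

$$
\Delta(\lambda_1,\lambda_2)=m(\lambda_2)-m(\lambda_1)-\omega(r_2-r_1)\,[\sigma_*(\lambda_1)+\sigma_*(\lambda_2)].
$$

All limits in this step are as $\lambda\downarrow0$.

If $d=1$, then $m'$ is bounded and $\sigma_*(0+)=0$. Therefore

$$
\Delta(0+,\lambda)=m(\lambda)-m(0)-\frac{\lambda m'(\lambda)}{1-\lambda/2}=-\int_0^\lambda y\,m''(y)\,dy+O(\lambda^2).
$$

This is positive for small $\lambda$, because $m''(0+)=-\infty$ by (14).

If $d=2$, put $c=u_*(0)>0$. Then $m(\lambda)\sim c\lambda^{1-\alpha}/(1-\alpha)$ and $\sigma_*(\lambda)\sim c\lambda^{1/2-\alpha}$. There are three cases.

- If $\alpha<1/2$, then $\Delta(0+,\lambda)\sim c\lambda^{1-\alpha}\big(\frac1{1-\alpha}-1\big)>0$.
- If $\alpha>1/2$, then $\Delta(-\lambda,\lambda)\sim2c\lambda^{1-\alpha}\big(\frac1{1-\alpha}-2\big)>0$.
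- If $\alpha=1/2$, then (13) gives $(m-2\lambda m')'=2(h-m)$. Since $m=O(\lambda^{1/2})$ and $\beta<1/2$,
$$
\Delta(-\lambda,\lambda)=4\int_0^\lambda(h-m)+O(\lambda^{3/2})\sim\frac{4\lambda^{1+\beta}}{1+\beta}>0.
$$

In every case, continuity provides a number $\Delta_0>0$ and disjoint compact intervals $U_1,U_2\subset I\setminus\{0\}$ of positive length such that

$$
0<r_2-r_1\le1\quad\text{and}\quad\Delta\ge\Delta_0\qquad\text{on }U_1\times U_2. \tag{20}
$$

These choices depend only on $p$, $q$ and $d$.

**Step 2: Passage to the limit.** Let $\mu_N$ and $\sigma_N$ be the conditional mean and standard deviation of $\mathrm E[\theta|\mathbf x]/\epsilon_N$, as functions of $\lambda$. Put $b_N=\mu_N-h_N$ and $z_N=(b_N,\sigma_N)\sqrt{\rho_N/\rho}$, extended by zero to $I$. Then

$$
MMSE_N/s_N=\|z_N\|^2.
$$

We may assume that the lower limit of this quantity is finite. Pass to a subsequence that attains it and along which $z_N$ converges weakly in $\mathcal H$ to some $z=(b,\sigma)$. Then $\|z\|^2\le\liminf MMSE_N/s_N$. By (11), $(b_N,\sigma_N)$ also converges weakly to $z$ on every bounded set.

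**Step 3: Distance from the optimal pair.** In the coordinate $\lambda$, Lemma 1 gives $|\mu_N'|\le|\lambda|^{-1/2}\sigma_N$. For fixed $K$ and large $N$, integration by parts as in (5) yields

$$
\int u_Kh_N'\le\int\big[u_K'b_N+|\lambda|^{-1/2}u_K\sigma_N\big].
$$

Letting $N\to\infty$ gives $\int u_Kh'\le\langle z,\zeta_K\rangle$. Letting $K\to\infty$ and using (16) and (19) gives $\langle z,z_*\rangle\ge\|z_*\|^2$. Consequently,

$$
\|z\|^2\ge B_*+\|z-z_*\|^2. \tag{21}
$$

**Step 4: This distance is positive.** Put $M_i=\int_{U_i}\rho$. Let $\mathrm{Av}$ denote the average over $U_1\times U_2$ with density $\rho(\lambda_1)\rho(\lambda_2)/(M_1M_2)$. Average (3), without the absolute value, and pass to the weak limit:

$$
\mathrm{Av}\big[(b+h)(\lambda_2)-(b+h)(\lambda_1)-\omega(r_2-r_1)(\sigma(\lambda_1)+\sigma(\lambda_2))\big]\le0.
$$

By (20), the same average with $z_*$ in place of $z$ is at least $\Delta_0$. Subtract the two averages, and use $\omega\le2$ and Cauchy-Schwarz:

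$$
\Delta_0\le\sqrt5\sum_{i=1}^2\frac1{M_i}\int_{U_i}|z-z_*|\,\rho\le\sqrt{5(M_1^{-1}+M_2^{-1})}\ \|z-z_*\|.
$$

Together with (21) and Theorem 2, this proves (9) with

$$
\delta=\frac{\Delta_0^2}{5B_*(M_1^{-1}+M_2^{-1})}.
$$

**Step 5: The second bound.** Let $d=2$ and $0<\lambda\le1/4$. Applying (3) at $\pm\lambda$, and then Cauchy-Schwarz, gives

$$
\big(h_N(\lambda)-h_N(-\lambda)\big)^2\le10\sum_{\pm}(b_N^2+\sigma_N^2)(\pm\lambda).
$$

Integrate this against $\rho$ and use (11):

$$
\liminf\frac{MMSE_N}{s_N}\ge\frac25\int_0^{1/4}\lambda^{\gamma-1}d\lambda\ge\frac1{10}.
$$

If $q=p-3$, then $\alpha=1-4\beta$ and $\gamma=1-2\beta$. Equation (8) then gives $B_*\sim9\beta\sim9/p$ as $p\to\infty$. ∎

## Appendix D: Proof of Proposition 4

Put $H_N(r)=h_N(r|r|)$ and $H(r)=\operatorname{sgn}(r)|r|^{2\beta}$, so that $\hat\theta=\epsilon_NH_N(\hat r)$. Since $0\le H_N'\le CH'$ and $2\beta<1$,

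$$
|H_N(r+y)-H_N(r)|\le C\min\{|y|^{2\beta},\ |y|\,|r|^{2\beta-1}\}. \tag{22}
$$

By C3, the conditional MSE of $\hat\theta$ is at most $C\epsilon_N^2\min\{1,|\lambda|^{2\beta-1}\}$. If $\gamma<1$, integration against the prior gives $MSE(\hat\theta)=O(s_N)$. For any $\gamma$ and fixed $K$, the region $|r|\le K$ contributes $O(s_N)$.

Now let $\gamma\ge1$. For $r=r(\theta)\ne0$, consider

$$
Q(y)=\frac{|H_N(r+y)-H_N(r)|}{|y|\,H_N'(r)}.
$$

This quotient is uniformly bounded, by (22) and the positivity of $a_1$. Since $|r|\le C\sqrt N$ and $a_1$ is uniformly continuous, $\sup_{|y|\le L}Q(y)\le1+o(1)$ as $|r|\to\infty$, for each fixed $L$.

Take $y=\hat r-r$. By C3, the event $|y|>L$ contributes at most $C/L^2$ to $\mathrm E[Q^2(y)y^2|\theta]$. Also, $\epsilon_N^2H_N'(r)^2/4=1/(NJ(\theta))$. By C4, for each $\eta>0$ there is therefore a $K$ such that

$$
MSE(\hat\theta)\le\frac{1+\eta}{N}\int_{|r(\theta)|\ge K}\frac fJ\,d\theta+O(s_N).
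$$

Here $s_N=o(A_N)$. If $\gamma>1$, the integral tends to $\int_\Omega f/J$. If $\gamma=1$, then $f/J\sim c_f/(c_J|\theta|)$, and the excluded interval has length of order $N^{-\beta}$. The integral is then asymptotic to $d\beta(c_f/c_J)\log N$.

In both cases $MSE(\hat\theta)\le(1+o(1))A_N$. The stated conclusions follow from (4) and the lower bounds on $B_N$ in Appendix B.

It remains to check the two models. In the Gaussian model, take $\hat r=\sum_nx_n/(2\sqrt N)$. Its error is normal with mean zero and variance $1/4$.

In the Poisson model, let $X=\sum_nx_n$ and $\hat r=\operatorname{sgn}(X)|X|^{1/2}$. By symmetry, consider $\lambda>0$. Then

$$
\mathrm E(\sqrt X-\sqrt\lambda)^4\le\min\{\mathrm E(X-\lambda)^2,\ \lambda^{-2}\mathrm E(X-\lambda)^4\}=\min\{\lambda,\ 3+1/\lambda\}\le4.
$$

This is C3. As $\lambda\to\infty$, the error converges in distribution to a centered normal variable of variance $1/4$. The fourth-moment bound then gives C4.

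In both models, the likelihood is unimodal in $r$ with its mode at $\hat r$. Hence $\hat\theta$ is the maximum likelihood estimator. ∎

## Appendix E: Proof of Theorem 5

The sufficient statistic is $y=X$ in the Poisson model and $y=\hat r$ in the Gaussian model. Its density $\varphi(y|\lambda)$ does not depend on $N$. Thus $MMSE_N/s_N$ is the sum or integral over $y$ of

$$
V_N(y)=\min_t\int_I(t-h_N)^2\,\varphi(y|\lambda)\,\rho_N\,d\lambda.
$$

Define $V(y)$ in the same way with $h$ and $\rho$, and let $R$ be its sum or integral. By dominated convergence, the moments $\int h_N^j\varphi\rho_N$ converge for $j=0,1,2$. Hence $V_N(y)\to V(y)$.

If $t_*$ minimizes the expression for $V(y)$, the choice $t=h_N(h^{-1}(t_*))$ shows that $V_N\le CV$. Therefore $MMSE_N/s_N\to R$ whenever $R$ is finite. It remains to compute $R$.

**Poisson model, $d=1$.** The limiting posterior is a gamma distribution, so

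$$
V(n)=\frac1{n!}\Big[\Gamma(n+\gamma)-\frac{\Gamma^2(n+\alpha+\beta)}{\Gamma(n+\alpha)}\Big].
$$

With $P$ as in (18), for $0<z<1$ we get

$$
\sum_nV(n)z^n=\Gamma(\gamma)(1-z)^{-\gamma}-P\ {}_2F_1(\alpha+\beta,\alpha+\beta;\alpha;z).
$$

Gauss's connection formula [16, 15.3.6] applies because $0<\gamma<1$. As $z\uparrow1$, it gives

$$
{}_2F_1(\alpha+\beta,\alpha+\beta;\alpha;z)=\frac{\Gamma(\gamma)}{P}(1-z)^{-\gamma}+\frac{\Gamma(\alpha)\Gamma(-\gamma)}{\Gamma^2(-\beta)}+O\big((1-z)^{1-\gamma}\big).
$$

The singular terms cancel. By monotone convergence and (17),

$$
R=-\frac{\Gamma^2(\alpha+\beta)\,\Gamma(-\gamma)}{\Gamma^2(-\beta)}=\frac{B_0}{\Gamma(1+\gamma)}.
$$

**Poisson model, $d=2$.** A count $\pm n\ne0$ reveals the sign of $\theta$ and contributes the same amount as before. A zero count has a symmetric limiting posterior and contributes $2\Gamma(\gamma)$. Hence

$$
R=\frac{2B_0}{\Gamma(1+\gamma)}+2P.
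$$

By (18), $B_*/R$ is a weighted average of $\Gamma(1+\gamma)$ and $\Gamma^2(1+\beta)/\Gamma(1-\alpha)$.

**Gaussian model, $d=2$ and $q=p/2$.** Here $\alpha=1/2$ and $\rho\,d\lambda=2\,dr$. The limiting posterior of $r$ is normal with mean $y$ and variance $1/4$. Writing the variance of $H(r)$ through two independent posterior samples gives

$$
R=\mathrm E\int_{\mathbb R}[H(r+Y)-H(r)]^2dr,
$$

where $Y$ is centered normal with variance $1/2$. The difference is square integrable, because $\gamma<1$ means $\beta<1/4$.

Away from the origin, the Fourier transform of $H$ has modulus $2\Gamma(1+2\beta)\cos(\pi\beta)|\xi|^{-1-2\beta}$ [17]. Plancherel's theorem yields

$$
\begin{aligned}
R&=\frac8\pi\,\Gamma^2(1+2\beta)\cos^2(\pi\beta)\int_0^\infty\frac{1-e^{-\xi^2/4}}{\xi^{1+2\gamma}}\,d\xi\\
&=\frac{4^{1-\gamma}}{\pi}\,\Gamma^2(1+2\beta)\cos^2(\pi\beta)\,\frac{\Gamma(1-\gamma)}{\gamma}.
\end{aligned}
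$$

Substitute $\Gamma(1+2\beta)=4^\beta\Gamma(\beta+\frac12)\Gamma(1+\beta)/\sqrt\pi$ and compare with (8). This gives $R=B_*/\Gamma(1+\gamma)$.

In all three cases, Theorem 2 gives $B_N/MMSE_N\to B_*/R$. ∎
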